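\documentclass[12pt,a4paper,reqno]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem{theo}{Theorem}[section]
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\gs}{\gamma^\star}
\newcommand{\bs}{\beta^\star}
\newcommand{\eps}{\varepsilon}
\newcommand{\pto}{\stackrel{p}{\longrightarrow}}

\begin{document}

\title[Collapse of a two-stage estimator]{Collapse of the two-stage estimator in sparse first-order GLARMA models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we study how far the consistency result behind the two-stage variable selection procedure of Gomtsyan, L\'evy-Leduc, Ouadah, Sansonnet and Blein extends when the regression coefficients are replaced by a pilot estimate. We consider Poisson GLARMA models of order one, with a positive moving average coefficient $\gs$ and a fixed number of bounded, non-collinear covariates. We first show that the first stage, which maximizes the likelihood over all real values of this coefficient, tends to zero under any fixed error in the slopes. Then, for models containing an independent noise covariate, we determine the worst-case accuracy required from the pilot, up to an arbitrarily small power of $n$. It is $n^{-1+o(1)}$ when $\gs=1$, and root-$n$ consistency is insufficient for every $\gs>0$ once the intercept is low enough. Finally, for every $\gs>0$, we construct a model with two covariates in which the first Lasso step asymptotically has the wrong support for every penalty. For a range of penalties of order $n$, every iteration discards the active covariate and keeps the null one.
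\end{abstract}

\maketitle

\section{Introduction}

Counts recorded over time, such as hospital visits or gene expression levels, often come with many candidate covariates of which few are relevant. The Generalized Linear Autoregressive Moving Average (GLARMA) models describe such data by adding past residuals to the linear predictor of a Generalized Linear Model (GLM). For the first-order Poisson model without covariates, Davis, Dunsmuir and Streett \cite{DDS03,DDS05} proved uniform ergodicity and gave the ingredients of a central limit theorem for the maximum likelihood estimator. General consistency theorems for observation-driven models can be found in \cite{DDM13,BGKW18}.

Gomtsyan, L\'evy-Leduc, Ouadah, Sansonnet and Blein \cite{G22} proposed to select the covariates of a GLARMA model in two stages. Starting from a GLM fit, they estimate the dependence parameters with the regression coefficients held fixed. They then apply the Lasso to a quadratic approximation of the log-likelihood, and iterate. A negative binomial version is given in \cite{G23}. Theorem 2.1 of \cite{G22} states that the first stage is consistent for a model of order one without covariates, when the \emph{true} intercept is plugged in.

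One expects this oracle assumption to be removable. In regular models any consistent pilot can replace a nuisance parameter \cite{GS81}, and in parameter-driven Poisson models the GLM fit is consistent \cite{DDW00}. On the other hand, score-driven Poisson recursions, of which the GLARMA recursion is an instance, can be unstable under misspecification \cite{DLOD25,LOD25}. Those works concern the tracking of a latent intensity. To our knowledge, the effect of a small pilot error on the two-stage procedure has not been determined.

We work with the first-order model of \cite{G22}. With $\F_t=\sigma(Y_s,s\le t)$,
\begin{equation}\label{eq:model}
Y_t|\F_{t-1}\sim\mathcal P(\mu_t),\qquad \mu_t=\exp(W_t^\star),\qquad W_t^\star=x_t'\bs+\gs E_{t-1}^\star ,
\end{equation}
where $\mathcal P$ is the Poisson law, $x_t=(1,x_{t,1},\dots,x_{t,p})'$, $E_0^\star=0$ and $E_t^\star=Y_t/\mu_t-1$ for $t\ge1$. We call $\bs_1,\dots,\bs_p$ the slopes. Throughout, $\gs>0$, $p$ is fixed and the covariates are bounded and non-collinear.

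Our aim is to show that the oracle assumption cannot be removed, and to measure how much it can be relaxed. If the pilot slopes are not accurate enough, the estimator of $\gs$ converges to $0$, whatever the value of $\gs$. In the presence of a noise covariate, we give necessary and sufficient accuracies that match up to arbitrarily small powers of $n$. They can be far finer than $n^{-1/2}$. We also give an example in which iterating does not help and the wrong covariate is selected.

Section \ref{sec:inf} recalls the procedure and states the results on its first stage. Section \ref{sec:sel} draws the consequences for variable selection. All proofs are gathered in Section \ref{sec:proofs}.

\section{Statistical inference}\label{sec:inf}

\subsection{The two-stage procedure}

For $\delta=(\beta,\gamma)\in\R^{p+1}\times\R$, the conditional log-likelihood is
\[
L(\delta)=\sum_{t=1}^n\big(Y_tW_t-e^{W_t}\big),\qquad W_1=x_1'\beta,\quad W_{t+1}=x_{t+1}'\beta+\gamma\big(Y_te^{-W_t}-1\big).
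\]
The initial pilot is the GLM estimator $\beta^{(0)}$, which maximizes $L(\cdot,0)$. Given a pilot $\beta$, the two stages of \cite{G22} are the following.

\begin{itemize}
\item \textsf{Estimation of $\gs$.} Take a maximizer $\widehat\gamma(\beta)$ of $L(\beta,\cdot)$ over $\R$.
\item \textsf{Variable selection.} Let $g$ and $-J$ be the gradient and Hessian of $L$ with respect to $\beta$ at $(\beta,\widehat\gamma(\beta))$. From the spectral decomposition $J=U\Lambda U'$, form $\mathcal X=\Lambda^{1/2}U'$ and $\mathcal Y=\mathcal X\beta+\Lambda^{-1/2}U'g$. Compute
\begin{equation}\label{eq:lasso}
\widehat\beta\in\mathrm{Argmin}_{b}\Big\{\tfrac12\|\mathcal Y_S-\mathcal X_Sb\|^2+\lambda\|b\|_1\Big\}.
\end{equation}
Here $S$ is the set of all rows for the plain Lasso, and a random subset of rows for stability selection \cite{MB10}.
\end{itemize}

In \cite{G22}, $\widehat\gamma$ is computed by the Newton--Raphson algorithm. We study the maximizer itself. Our negative results only use $L(\beta,\widehat\gamma)\ge L(\beta,0)$, so they also cover any algorithm whose output is at least as likely as $\gamma=0$.

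We use two assumptions.
\begin{itemize}
\item[(A)] The quantities $p$, $\bs$ and $\gs>0$ do not depend on $n$. The $x_t$ are deterministic, may depend on $n$, and are uniformly bounded. The smallest eigenvalue of $n^{-1}\sum_{t\le n}x_tx_t'$ is bounded away from $0$ for large $n$.
\item[(N)] We have $p\ge1$ and $\bs_p=0$, and (A) holds without the last covariate. The $x_{t,p}$ are i.i.d.\ with a fixed, bounded, nondegenerate law, and are independent of $(Y_t)$.
\end{itemize}
We write w.h.p.\ for ``with probability tending to one''. Under (N), the full design satisfies the eigenvalue bound w.h.p., by the law of large numbers. Hence results proved under (A) hold under (N), by conditioning on the design.

\subsection{Level sets of the likelihood}

Let $e_0,\dots,e_p$ be the canonical basis of $\R^{p+1}$. For $\gamma>0$, put
\[
h=h(\beta,\gamma)=\beta-\bs-\big\{\gamma-\gs+\log(\gamma/\gs)\big\}e_0 .
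\]
On the curve $h=0$, the fitted mean $e^{W_t}$ equals $(\gamma/\gs)\mu_t$ after the first zero count; see \eqref{eq:X}. Away from this curve and from the hyperplane $\gamma=0$, the likelihood degenerates.

\begin{theo}\label{th:level}
Assume (A), and let $B\subset\R^{p+1}$ and $\Gamma\subset\R$ be compact. There is $c>0$ such that, w.h.p., every $(\beta,\gamma)\in B\times\R$ with $L(\beta,\gamma)\ge L(\beta,0)$ satisfies one of the following:
\begin{itemize}
\item[(i)] $|\gamma|\le\exp(-c\log n/\log\log n)$;
\item[(ii)] $\gamma>0$ and $\|h(\beta,\gamma)\|\le n^{-c}$.
\end{itemize}
The same holds for every $(\beta,\gamma)\in B\times\Gamma$ with $L(\beta,\gamma)\ge-n^2$.
\end{theo}

Case (ii) requires every slope to be within $n^{-c}$ of its true value. Any fixed error in a slope therefore forces $\widehat\gamma\pto0$.

The theorem follows from two propositions. Let $K$ be a compact cube containing $(\bs,\gs)$ in its interior, and let $\mathcal S_n=\{\delta\in K:L(\delta)\ge-n^2\}$.

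\begin{prop}\label{pr:small}
Under (A), there are $\gamma_0>0$ and a deterministic sequence $\eps_n$, with $\log(1/\eps_n)\asymp\log n/\log\log n$, such that w.h.p.\ every point of $\mathcal S_n$ has $|\gamma|\le\eps_n$ or $\gamma\ge\gamma_0$.
\end{prop}

\begin{prop}\label{pr:large}
Under (A), for every $\gamma_0>0$ there is $c>0$ such that w.h.p.\ every point of $\mathcal S_n$ with $\gamma\ge\gamma_0$ has $\|h\|\le n^{-c}$.
\end{prop}

The proofs remain valid when $E_0^\star\ge-1$ is random with all its exponential moments finite. They thus cover the stationary model with $p=0$ of \cite[Theorem 2.1]{G22}, for $\gs>0$. In that model $n^{-1}L(\bs,\gamma)\pto-\infty$ for every $\gamma\notin\{0,\gs\}$. So the uniform law of large numbers in \cite[Proposition 2.4]{G22} fails as soon as $\Gamma$ contains such a point. The consistency statement itself is true: since $L(\bs,\gs)=O_P(n)$, the maximizer over a compact set containing $\gs$ but not $0$ falls under case (ii).

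\subsection{Consistency results}

Define
\[
A_t=\gs Y_t/\mu_t,\qquad M_n=1\vee\max_{1\le s\le t\le n}A_sA_{s+1}\cdots A_t .
\]
A small error in $W_t^\star$ is multiplied by $-A_t$ at the next step of the recursion. Thus $M_n$ is the largest amplification met in the sample. The critical accuracy is $1/M_n$.

\begin{theo}\label{th:threshold}
Let $\widetilde\beta$ be any pilot that is bounded in probability, and let $\eta>0$.
\begin{itemize}
\item[(a)] Assume (A) or (N). If $\widetilde\beta_0\pto\bs_0$ and $n^{\eta}M_n|\widetilde\beta_j-\bs_j|\pto0$ for $1\le j\le p$, then $\widehat\gamma(\widetilde\beta)\pto\gs$.
\item[(b)] Assume (N). If $n^{-\eta}M_n|\widetilde\beta_p-\bs_p|\pto\infty$, then $\widehat\gamma(\widetilde\beta)\pto0$.
\end{itemize}
\end{theo}

The pilot may depend on the data in an arbitrary way. If the search in (b) is confined to a compact set not containing $0$, the proof shows that the maximized log-likelihood is below $-n^2$ w.h.p. We do not locate the maximizer in that case.

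To make the threshold explicit, put $m_t=\exp(x_t'\bs-\gs)$. Let $\underline m$ and $\overline m$ be its infimum and supremum over $t$ and $n$.

\begin{prop}\label{pr:M}
Assume (A), and let $0<\eta<1$ and $k>0$. Each of the following bounds holds w.h.p.
\begin{itemize}
\item[(i)] $M_n\le n^{1+\eta}$ if $\gs\le1$, and $M_n\ge n^{1-\eta}$ if $\gs\ge1$.
\item[(ii)] $M_n\le n^{1/2-c}$ for some $c>0$ if $\gs(1+1/\underline m)^{1/2}<1$.
\item[(iii)] $M_n\ge n^{1-\eta}$ if $\bs_0$ is low enough, whatever $\gs>0$.
\item[(iv)] $M_n\ge n^{k}$ if $\gs>1$ and $\bs_0$ is high enough.
\end{itemize}
In (iii) and (iv), the bound on $\bs_0$ depends on $\eta$ or $k$, on $\gs$, on the slopes and on the bound on the covariates.
\end{prop}

The condition in (ii) is a second moment contraction condition of the kind used in \cite{DDS05}. Under it, root-$n$ consistent pilots suffice. At $\gs=1$, the threshold is $n^{-1+o(1)}$. By (iv), for every $k$ there is a model in which the pilot $\bs+n^{-k}e_p$ gives $\widehat\gamma\pto0$. For the pilot used in \cite{G22}, we obtain the following.

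\begin{coro}\label{co:glm}
Under (A), there is $c>0$ such that $|\widehat\gamma(\beta^{(0)})-\gs|\ge c$ w.h.p. Under (N), if $\gs\ge1$ or if $\bs_0$ is low enough, then $\widehat\gamma(\beta^{(0)})\pto0$.
\end{coro}

\section{Application to variable selection}\label{sec:sel}

When the pilot has a fixed error in its slopes, the second stage receives, to first order, the same input as a GLM that ignores the dependence. This does not follow from $\widehat\gamma\pto0$ alone, because $L/n$ is not equicontinuous at $\gamma=0$.

\begin{theo}\label{th:glm}
Assume (A), and let $B\subset\R^{p+1}$ be a compact set, no point of which has the same vector of slopes as $\bs$. Then, uniformly in $\beta\in B$,
\[
\widehat\gamma(\beta)=o_P(1),\qquad g=\sum_{t=1}^n\big(Y_t-e^{x_t'\beta}\big)x_t+o_P(n),\qquad J=\sum_{t=1}^ne^{x_t'\beta}x_tx_t'+o_P(n).
\]
\end{theo}

This can trap the iterations. Take $p=2$ and the design
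\begin{equation}\label{eq:design}
x_{t,1}=\mathbf 1\{t>2n/3\}-\mathbf 1\{t\le n/3\},\qquad x_{t,2}=x_{t,1}^2,
\end{equation}
which satisfies (A).

\begin{theo}\label{th:example}
Consider the design \eqref{eq:design}. For every $\gs>0$, there are parameters $\bs=(\bs_0,\bs_1,0)'$, with $\bs_1>0$ as large as desired, for which the following holds.
\begin{itemize}
\item[(a)] Let $\kappa>0$ and let $B\subset\R^3$ be compact. W.h.p., every solution of \eqref{eq:lasso} has $\widehat\beta_1=0$. This holds simultaneously for all $\lambda\ge\kappa n$, all sets of rows $S$, and all pilots in $\{\beta^{(0)}\}\cup\{\beta\in B:\beta_1=0\}$.
\item[(b)] Let $\beta^{(k+1)}$ be the plain Lasso solution with pilot $\beta^{(k)}$ and penalty $\lambda_k$. There are $\kappa_0,c>0$ such that, w.h.p., for all choices of $\lambda_k\in[0,\kappa_0n]$ and all $k\ge0$,
\[
\beta_2^{(k)}\ne0\qquad\text{and}\qquad|\widehat\gamma(\beta^{(k)})|\le\exp(-c\log n/\log\log n).
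\]
\end{itemize}
\end{theo}

Taking $\kappa=\kappa_0$ shows that no penalty gives the correct support at the first plain Lasso step. With penalties in $[\kappa n,\kappa_0n]$, every iteration selects the null covariate and discards the active one.

Part (a) also applies to the stability selection variants of \cite{G22}, provided that their penalties are at least $\kappa n$, discarded coefficients are set to zero, and the pilots stay in $B$. The active covariate then has selection frequency zero at every iteration. Penalties of order $n$ arise from any grid that stops at a fixed fraction of $\|\mathcal X'\mathcal Y\|_\infty$, as in \cite{FHT10}.

The support is nevertheless easy to recover in this example. A count that follows a zero has conditional law $\mathcal P(m_t)$. Averaging these counts over each third of the sample and taking logarithms yields root-$n$ consistent estimators of both slopes.

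\section{Proofs}\label{sec:proofs}

Throughout, $n$ is large, $\ell=\lceil\log^2n\rceil$ and $\omega=\log\log n$. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $t$ or $\delta\in K$. We put $x_t=x_n$ for $t>n$.

We often use the following bound on \emph{successive trials}. If the $j$th event of a sequence has conditional probability at least $q_j$ given the outcomes of the earlier ones, then none occurs with probability at most $\exp(-\sum_jq_j)$.

\subsection{Recursions and preliminary bounds}

With $A_0=\gs(1+E_0^\star)$, we have $\mu_t=m_te^{A_{t-1}}\ge\underline m$, and $(A_t)$ is a Markov chain. Moreover,
\begin{equation}\label{eq:mom}
\E[A_t|\F_{t-1}]=\gs,\qquad\E[A_t^2|\F_{t-1}]=(\gs)^2(1+1/\mu_t).
\end{equation}
The use of zero counts to obtain Doeblin's condition goes back to \cite{DDS03}.

\begin{lemma}\label{le:basic}
Under (A), the following holds uniformly in $t\ge1$.
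\begin{itemize}
\item[(a)] For each $s>0$, $\E[e^{sA_t}|\F_{t-1}]$ is bounded. Every moment of $\mu_t$ and $Y_t$ is bounded.
\item[(b)] For some $R_0$, $\PP(\gs/2\le A_t\le R_0|\F_{t-1})\ge c$. Also, $\PP(Y_{t+1}=0|\F_{t-1})\ge c$.
\item[(c)] For some $s_0>0$ and all $k\ge0$, $\E[(A_t\cdots A_{t+k})^{s_0}|\F_{t-1}]\le C$.
\item[(d)] If $\xi_t=f_t(A_{t-1},A_t)$ has bounded second moment, then $\sum_{t\le n}(\xi_t-\E\xi_t)=O_P(\sqrt n)$.
\item[(e)] Let $G_n$ be the event that $A_t\le\log n$ and $Y_t\le n^{1/4}$ for all $t\le n$, and that any $\ell$ consecutive counts among $Y_1,\dots,Y_n$ include a zero. Then $\PP(G_n)\to1$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) The conditional expectation is $\exp\{\mu_t(e^{s\gs/\mu_t}-1)\}$, which is decreasing in $\mu_t\ge\underline m$. The moment bounds follow from $\mu_t=m_te^{A_{t-1}}$.

(b) The first bound follows from \eqref{eq:mom} and the Paley--Zygmund and Markov inequalities. For the second, $A_t\le2\gs$ has conditional probability at least $1/2$, and it implies $\mu_{t+1}\le\overline me^{2\gs}$.

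(c) By H\"older's inequality and (b), $\E[(A_tA_{t+1})^s|\F_{t-1}]\le(\gs)^{2s}(1-c)^{1-s}$. This is at most $1$ for small $s$. It remains to group the factors in pairs.

(d) By (b), all two-step kernels of $(A_t)$ give mass at least $c$ to $0$. Its uniform mixing coefficients thus satisfy $\varphi(k)\le(1-c)^{\lfloor k/2\rfloor}$. Ibragimov's inequality \cite{I62} states that $|\mathrm{Cov}(\xi,\xi')|\le2\varphi(k)^{1/2}\|\xi\|_2\|\xi'\|_2$ for functions of the past and of the future separated by $k$ steps. Hence the variance of the sum is $O(n)$.

(e) This follows from (a), (b) and a union bound.
\end{proof}

For a parameter $\delta$, put $a_0=\gamma$ and $a_t=\gamma Y_te^{-W_t}$ for $t\geq1$. Dots denote derivatives with respect to $\beta$. As in \cite{DDS05,G22},
\begin{equation}\label{eq:rec}
W_{t+1}=x_{t+1}'\beta-\gamma+a_t,\quad\dot W_{t+1}=x_{t+1}-a_t\dot W_t,\quad\ddot W_{t+1}=a_t(\dot W_t\dot W_t'-\ddot W_t).
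\end{equation}
On $K$, we thus have $W_t\ge-C$ if $\gamma\ge0$, and $W_t\le C$ if $\gamma\le0$.

Let $z(t)$ be the last time $s<t$ with $Y_s=0$, or $0$ if there is none. On $G_n$, $t-z(t)\le\ell$ for $t\le n$. The recursions restart at $s=z(t)+1$, where $\dot W_s=x_s$ and $\ddot W_s=0$.

For $\gamma>0$, set $X_t=W_t-W_t^\star-\log(\gamma/\gs)$. Then $a_t=A_te^{-X_t}$, which gives our main identity:
\begin{equation}\label{eq:X}
X_{t+1}=x_{t+1}'h+A_t\big(e^{-X_t}-1\big),\qquad t\ge1 .
\end{equation}
We write $H=\max_{t\le n}|x_t'h|$.

Finally, for $y\ge0$ and $w\in\R$,
\begin{equation}\label{eq:ineq}
yw-e^w\le3y^2-\tfrac12\big(y|w|+e^w\big).
\end{equation}
This is clear for $w\le0$, and it follows from $e^w\ge w^2/2$ for $w>0$. Consequently, on $G_n$, every $\delta\in\mathcal S_n$ satisfies
\begin{equation}\label{eq:apriori}
Y_t|W_t|\le3n^2\quad\text{and}\quad W_t\le3\log n\qquad\text{for all }t\le n.
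\end{equation}

\subsection{Proofs of Propositions \ref{pr:small} and \ref{pr:large} and of Theorem \ref{th:level}}

\subsubsection{Proof of Proposition \ref{pr:small}}

Let $I(z)=z\log z-z+1$. Define $u_n>\gs$, $\pi_t$ and $\eps_n$ by
\begin{equation}\label{eq:un}
\pi_t=\exp\{-m_tI(u_n/\gs)\},\qquad\sum_{t=1}^n\pi_t=e^{\omega^3},\qquad\eps_n=\frac{e^{-u_n}}{\log^2n}.
\end{equation}
Since $\underline m\le m_t\le\overline m$, we have $I(u_n/\gs)\asymp\log n$, and so $u_n\asymp\log n/\omega$.

Put $k_t=\lceil m_t(u_n+4\omega)/\gs\rceil$. For $3\le t\le n-3$, consider the event
\begin{equation}\label{eq:pattern}
Y_{t-1}=0,\quad Y_t=k_t,\quad A_{t+1}\ge\gs/2,\quad Y_{t+2}\ge1,\quad Y_{t+3}\ge1 .
\end{equation}
Stirling's bound and $I'=\log$ give
\[
\PP\big(\mathcal P(m_t)=k_t\big)\ge e^{-1}k_t^{-1/2}e^{-m_tI(k_t/m_t)}\ge\pi_te^{-C\omega^2}.
\]
By Lemma \ref{le:basic}(b), \eqref{eq:pattern} has probability at least $c\pi_te^{-C\omega^2}$ given $\F_{t-3}$. Along some residue class of $t$ modulo $6$, these bounds sum to at least $ce^{\omega^3-C\omega^2}\to\infty$. By successive trials, \eqref{eq:pattern} occurs w.h.p.\ for some $t$. For this $t$,
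\[
\eps_nY_{t+1}\ge\tfrac12\eps_n\underline m\,e^{u_n+4\omega}\ge c\log^2n .
\]

Suppose that $\gamma>0$. Then $a_t\le C_0\gamma u_n$ for a constant $C_0$, and hence $a_{t+1}\ge c\gamma e^{-C_0\gamma u_n}Y_{t+1}$. Take $\gamma_0=1/(2C_0)$. The log-concave function $\gamma e^{-C_0\gamma u_n}$ is at least $\eps_n/2$ at both ends of $[\eps_n,\gamma_0]$, and so on the whole interval. For $\gamma$ in this interval, $W_{t+2}\ge c\log^2n-C$, which violates \eqref{eq:apriori}.

Suppose that $\gamma\le-\eps_n$. Since $W_{t+1}\le C$, we get $a_{t+1}\le-c\log^2n$. Since $Y_{t+2}\ge1$, we then get $a_{t+2}\le-c\eps_ne^{c\log^2n}$. Thus $Y_{t+3}|W_{t+3}|>3n^2$, which again violates \eqref{eq:apriori}. \qed

\subsubsection{Proof of Proposition \ref{pr:large}}

Let $K_0=\{\delta\in K:\gamma\ge\gamma_0\}$. On this convex set, $h$ is bounded and $W_t\ge X_t-C$. We first prove two lemmas.

\begin{lemma}\label{le:amp}
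For every $D\ge1$ there is $C_1\geq1$ with the following property. Let $\delta\in K_0$ and $\rho\in[1/n,1]$ satisfy $H\le D\rho$, and let $t\le n-\ell$. Then, on the event $\{|X_t|\ge\rho,\ A_{t-1}\le R_0\}$,
\[
\PP\Big(\max_{t\le s\le t+\ell}W_s\ge4\log n\,\Big|\,\F_{t-1}\Big)\ge\rho^{C_1}e^{-\omega^2}.
\]
\end{lemma}

\begin{proof}
Put $R=2(D+2)$ and $R_1=\max(R_0,R+\gs/\underline m)$. If $A_{s-1}\le R_1$, then $\mu_s\in[\underline m,\overline me^{R_1}]$. So the outcome $Y_s=\lceil R\mu_s/\gs\rceil$ has conditional probability at least $c$, and it gives $R\le A_s\le R_1$.

Suppose also that $|X_s|\ge\rho$. We have $|e^{-x}-1|\ge\min(|x|,1)/2$ for all $x$. By \eqref{eq:X}, $X_{s+1}$ then has the sign opposite to that of $X_s$, and $|X_{s+1}|\ge2\min(|X_s|,1)$. After at most $\log_2(1/\rho)+2$ such steps, we reach a time $s$ with $X_s\ge1$ and $A_{s-1}\le R_1$.

Next, $Y_s=\lceil4\omega\mu_s/\gs\rceil$ has conditional probability at least $e^{-C\omega\log\omega}$, and it gives $X_{s+1}\le C-2\omega$. Finally, $A_{s+1}\ge\gs/2$ has conditional probability at least $c$, and it gives $X_{s+2}\ge c\log^2n-C$. Fewer than $\ell$ steps have been used. Multiplying the probabilities proves the lemma.
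\end{proof}

\begin{lemma}\label{le:net}
Every subset of $K_0$ contains an $n^{-\ell}$-net with at most $\exp(C\log^3n)$ points. On $G_n$, if $\delta,\bar\delta\in K_0$, $\|\delta-\bar\delta\|\le n^{-\ell}$ and $\max_{t\le n}W_t(\bar\delta)\ge4\log n$, then $\delta\notin\mathcal S_n$.
\end{lemma}

\begin{proof}
The first claim is the usual volume bound. On $K_0$, the gradient with respect to $\delta$ satisfies
\[
\|\nabla W_{t+1}\|\le C(1+Y_t)+CY_t\|\nabla W_t\| .
\]
Iterating from $z(t)+1$ gives $\|\nabla W_t\|\le(Cn^{1/4})^\ell\le n^\ell$ on $G_n$. Thus $|W_t(\delta)-W_t(\bar\delta)|\le1$, and $\delta$ violates \eqref{eq:apriori}.
\end{proof}

We now prove the proposition. By (A), $n^{-1}\sum_t(x_t'h)^2\ge c\|h\|^2$ and $H\le C\|h\|$. Hence there is $c_1>0$ such that, for every $\delta\in K_0$, the number $\rho=c_1\|h\|$ is at most $1$ and at least $c_1n$ times satisfy $|x_t'h|\ge\rho$. Moreover $H\le D\rho$ for a constant $D$. Let $C_1$ be given by Lemma \ref{le:amp}.

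Fix $\delta\in K_0$ with $\|h\|\ge n^{-1/(2C_1)}$. Keep $cn/\ell$ of these times, lying in $[3,n-\ell]$ and at least $2\ell$ apart. At each of them, $Y_{t-1}=0$ has probability at least $c$ given $\F_{t-3}$, and it implies $A_{t-1}=0$ and $X_t=x_t'h$. Lemma \ref{le:amp} and successive trials give
\[
\PP\Big(\max_{t\le n}W_t<4\log n\Big)\le\exp\big(-cn^{1/2}e^{-\omega^2}/\ell\big)\le\exp(-n^{1/3}).
\]
We conclude by Lemma \ref{le:net} and a union bound over a net of these $\delta$. \qed

\subsubsection{Proof of Theorem \ref{th:level}}

The last statement follows from the two propositions, with $K\supset B\times\Gamma$.

By Lemma \ref{le:basic}, w.h.p.\ $\sum_tY_t^2\le Cn$ and at least $cn$ times satisfy $Y_{t-1}=0<Y_t$. At these times $W_t=x_t'\beta-\gamma$. So \eqref{eq:ineq} gives $L(\beta,\gamma)\le Cn-cn|\gamma|$ on $B\times\R$, whereas $L(\beta,0)\ge-Cn$. Hence $\widehat\gamma(\beta)$ exists. Moreover, for a large enough fixed cube $K$, all points of $B\times\R$ with $L(\beta,\gamma)\ge L(\beta,0)$ belong to $\mathcal S_n$. The propositions apply again. \qed

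\medskip
In what follows we use case (i) in the form just proved, namely $|\gamma|\le\eps_n$.

\subsection{Proof of Theorem \ref{th:threshold}}

We may assume that $\widetilde\beta$ lies in a compact set $B$. We begin with a lemma on small values of $\gamma$. Let $\mathcal E$ be the set of $t\le n$ such that $Y_s>\eps_n^{-1/2}$ for some $s$ with $t-\ell\le s<t$, and put
\[
\Delta_n=\eps_n^{1/2}\sum_{t=1}^n(1+Y_t)+\sum_{t\in\mathcal E}(1+Y_t^2).
\]

\begin{lemma}\label{le:zero}
We have $\Delta_n=O_P(n\eps_n^{1/2})$. On $G_n$, the following holds for all $\delta\in K$ with $|\gamma|\le\eps_n$. For $t\notin\mathcal E$, the quantities $W_t-x_t'\beta$, $\dot W_t-x_t$ and $\ddot W_t$ have norm at most $C\eps_n^{1/2}$. Moreover,
\begin{equation}\label{eq:zero}
L(\beta,\gamma)-L(\beta,0)\le C\Delta_n-\frac12\sum_{t\in\mathcal E}\big(Y_t|W_t|+e^{W_t}\big).
\end{equation}
\end{lemma}

\begin{proof}
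Bounded fourth moments give $\PP(t\in\mathcal E)\le C\ell\eps_n^2$. The Cauchy--Schwarz inequality then gives $\E\Delta_n\le Cn\eps_n^{1/2}$. By \eqref{eq:rec},
\begin{equation}\label{eq:step}
|a_{s-1}|\le1\quad\Longrightarrow\quad|a_s|\le C|\gamma|Y_s .
\end{equation}
For $t\notin\mathcal E$, induction gives $|a_s|\le C\eps_n^{1/2}$ for $z(t)\le s<t$, and the three bounds follow from \eqref{eq:rec}. To get \eqref{eq:zero}, use the first of them outside $\mathcal E$ and use \eqref{eq:ineq} on $\mathcal E$.
\end{proof}

\subsubsection{Proof of (a)}

Let $\widetilde\gamma>0$ solve $\widetilde\gamma+\log\widetilde\gamma=\gs+\log\gs+\widetilde\beta_0-\bs_0$. Then $\widetilde\gamma\pto\gs$. At $(\widetilde\beta,\widetilde\gamma)$ the intercept coordinate of $h$ vanishes, so $HM_n\le n^{-\eta}$ w.h.p.

Let $\tau$ be the time of the first zero count. By \eqref{eq:X}, $|X_s|\le H$ just after a zero, and $|X_{s+1}|\le H+e^{1/\ell}A_s|X_s|$ whenever $|X_s|\le1/\ell$. On $G_n$, induction from $z(t)+1$ gives
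\[
|X_t|\le e\,\ell HM_n\le1/\ell\qquad\text{for }\tau<t\le n .
\]
Thus $\max_{\tau<t\le n}|W_t-W_t^\star|=o_P(1)$. The terms with $t\le\tau$ contribute $O_P(1)$ to $L$, because $\tau$ and the first counts are tight and $|W_{t+1}|\le C(1+Y_t)$. With $\phi(u)=u\log u-u$, Lemma \ref{le:basic}(d) yields
\[
L(\widetilde\beta,\widetilde\gamma)=\sum_t(Y_tW_t^\star-\mu_t)+o_P(n)=\sum_t\E\phi(\mu_t)+o_P(n).
\]
On the other hand, $\phi(u)=\sup_w(uw-e^w)$. So Lemmas \ref{le:zero} and \ref{le:basic}(d) give
\[
\sup_{\beta\in B,\ |\gamma|\le\eps_n}L(\beta,\gamma)\le\sum_t\phi(\E\mu_t)+o_P(n).
\]
The inequality $u\log(u/v)-u+v\ge(\sqrt u-\sqrt v)^2$ shows that $\E\phi(\mu_t)-\phi(\E\mu_t)\ge\mathrm{Var}(\sqrt{\mu_t})$. For $t\ge3$ this variance is at least $c$, because the events $\mu_t=m_t$ and $\mu_t\ge m_te^{\gs/2}$ both have probability at least $c$.

Hence $|\widehat\gamma|>\eps_n$ w.h.p., and case (ii) of Theorem \ref{th:level} holds. It gives $\widehat\gamma+\log\widehat\gamma\pto\gs+\log\gs$, which proves (a). \qed

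\subsubsection{Proof of (b)}

Let $\Theta_n=\{\delta\in K_0:\|h\|\le n^{-c}\}$, with $c$ from Proposition \ref{pr:large}. By Propositions \ref{pr:small} and \ref{pr:large}, it suffices to show that w.h.p.\ no $\delta\in\Theta_n$ with $|\beta_p|M_n\ge n^\eta$ belongs to $\mathcal S_n$. On $\Theta_n$ we have $|\beta_p|=|h_p|<1$, so only the case $M_n\ge n^\eta$ matters.

\medskip\noindent\textsf{Step 1: many products are almost maximal.}
Put $V_0=1$ and $V_t=\max(1,A_tV_{t-1})$, so that $M_n=\max_{t\le n}V_t$. On $G_n$, $M_n\le(\log n)^\ell$. Set $y=n^{\eta/2}$ and $\alpha=s_0\eta/4$. For $v\in\{2,4,8,\dots\}$, let $T_1<T_2<\cdots$ be the stopping times at which $V_{t-1}<v\le V_t$.

Suppose that $G_n$ holds and that $V_t\ge vy$ for some $t\le n$. Let $T_j$ be the last of these stopping times not exceeding $t$. Then $V_{T_j}\le v\log n$ and $V_t=V_{T_j}A_{T_j+1}\cdots A_t$, with $t-T_j<\ell$. Thus $A_{T_j+1}\cdots A_t\ge y/\log n$. By Lemma \ref{le:basic}(c) and a union bound over $j$ and $t-T_j$,
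\[
\PP\big(G_n,\ M_n\ge vy,\ \#\{t\le n:V_t\ge v\}<n^\alpha\big)\le Cn^\alpha\ell\,(y/\log n)^{-s_0}=n^{-\alpha+o(1)}.
\]
Only $O(\ell\omega)$ values of $v$ are relevant. Therefore, w.h.p., if $M_n\ge n^\eta$, then at least $n^\alpha$ times $t\le n$ satisfy $V_t\ge M_n/(2y)$.

Let $F(\delta)$ be the event that $G_n$ holds and that $|\beta_p|V_t\ge1$ for at least $n^\alpha$ times $t\le n$. If $|\beta_p|M_n\ge n^\eta$, the times just found satisfy $|\beta_p|V_t\ge2$. Since $V_t\le n^\ell$, $F(\bar\delta)$ then holds for every $\bar\delta$ within $n^{-\ell}$ of $\delta$. By Lemma \ref{le:net}, it remains to prove that, for each fixed $\delta\in\Theta_n$,
\begin{equation}\label{eq:goal}
\PP\Big(F(\delta),\ \max_{t\le n}W_t<4\log n\Big)\le\exp(-n^{\alpha/2}).
\end{equation}

\medskip\noindent\textsf{Step 2: large products move $X$ away from zero.}
Condition on a sequence $(Y_t)$ for which $F(\delta)$ holds. Keep at least $n^\alpha/(3\ell)$ of the corresponding times, lying in $[2\ell,n-2\ell]$ and at least $2\ell$ apart. For such a time $t$, write $V_t=A_s\cdots A_t$, where $t+1-\ell\le z(t+1)<s\le t$. By \eqref{eq:X}, the values $X_s,\dots,X_{t+1}$ depend only on the $x_{i,p}$ with $t+1-\ell<i\le t+1$.

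Replace $x_{s,p}$ by an independent copy $\bar x_{s,p}$, and call the new trajectory $\bar X$. Suppose that both trajectories stay in $[-1/\ell,1/\ell]$ from time $s$ to time $t+1$. Then \eqref{eq:X} gives $|X_{i+1}-\bar X_{i+1}|\ge e^{-1/\ell}A_i|X_i-\bar X_i|$ for $s\le i\le t$, and so
\[
2/\ell\ge|X_{t+1}-\bar X_{t+1}|\ge e^{-1}V_t|\beta_p|\,|x_{s,p}-\bar x_{s,p}|\ge e^{-1}|x_{s,p}-\bar x_{s,p}| .
\]
This fails with probability at least $c$, because the covariate is nondegenerate. The two trajectories have the same law, so $\max_{s\le i\le t+1}|X_i|>1/\ell$ with probability at least $c/2$.

These events are conditionally independent for the different times $t$. By Hoeffding's inequality, except with probability $\exp(-cn^\alpha/\ell)$, at least $cn^\alpha/\ell$ times $i<n-\ell$ satisfy $|X_i|>1/\ell$.

\medskip\noindent\textsf{Step 3: one of these deviations explodes.}
Now condition on the covariates instead. Let $U_1$ be the first time $i$ with $|X_i|>1/\ell$, and let $U_{j+1}$ be the first such time with $i\ge U_j+2\ell$. Then $\{U_j=i\}\in\F_{i-1}$.

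On this event, with $i<n-\ell$, we have $\gs/2\le A_i\le R_0$ with conditional probability at least $c$. In that case $|X_{i+1}|\ge\gs/(4\ell)-H\ge\ell^{-2}$. Apply Lemma \ref{le:amp} at time $i+1$, with $\rho=\ell^{-2}$ and $D=1$. It shows that, given $\F_{i-1}$, $W$ reaches $4\log n$ by time $i+\ell+1$ with probability at least $e^{-2\omega^2}$. Hence, for every $j$,
\[
\PP\Big(U_j<n-\ell,\ \max_{t\le n}W_t<4\log n\Big)\le\exp\big(-je^{-2\omega^2}\big).
\]
By Step 2, on $F(\delta)$ we have $U_j<n-\ell$ for $j=\lfloor cn^\alpha/\ell^2\rfloor$, outside an event of probability at most $\exp(-cn^\alpha/\ell)$. Adding the two bounds proves \eqref{eq:goal}. \qed

\subsection{Proofs of Proposition \ref{pr:M} and Corollary \ref{co:glm}}

\subsubsection{Proof of Proposition \ref{pr:M}}

On $G_n$, every nonzero product has fewer than $\ell$ factors. So if $\E[A_t^s|\F_{t-1}]\le1$ for all $t$, then $\PP(G_n,M_n>v)\le n\ell v^{-s}$ for $v\ge1$. When $\gs\le1$, we may take $s=1$. In case (ii), the conditional second moments are bounded by a constant less than $1$ and the third moments are bounded. H\"older's inequality then allows some $s>2$. This proves both upper bounds.

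For each lower bound, we find a block of at most $\ell$ steps that produces the required product with conditional probability at least $n^{-1+c}$. Successive trials over $\lfloor n/\ell\rfloor$ blocks then conclude.

(i) Let $\gs\ge1$ and $v=n^{1-\eta}$. Given $\F_t$, the sequence $N_j=\prod_{i=1}^j(A_{t+i}/\gs)$ is a martingale with mean one. Let $T$ be the first $j$ with $N_j\ge v$. Optional stopping at $T\wedge\ell$ gives, conditionally on $\F_t$,
\[
1\le v\,\PP(N_\ell>0)+v\log n\ \PP(T\le\ell)+v\sum_{j=1}^\ell\E\big[A_{t+j}\mathbf 1\{A_{t+j}>\log n\}\big].
\]
The first and last terms tend to $0$ uniformly, by Lemma \ref{le:basic}(a,b). Thus $\PP(T\le\ell|\F_t)\ge1/(2v\log n)$.

(iii) Write $m=\underline m$, which tends to $0$ as $\bs_0\to-\infty$. The constant $C_0=e^{2\gs}\overline m/m$ does not depend on $\bs_0$. Suppose that $A_{t-1}\le2\gs$, an event of conditional probability at least $1/2$. Then $m\le\mu_t\le C_0m$.

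For small $m$, $Y_t\ge1$ has conditional probability at least $m/2$. It implies $A_t\ge\gs/(C_0m)$, and hence $\mu_{t+1}\ge8$. By Chebyshev's inequality, $\gs/2\le A_{t+1}\le2\gs$ then has conditional probability at least $1/2$. So, with probability at least $m/4$, two steps multiply the product by at least $(\gs)^2/(2C_0m)$ and restore the initial condition.

Repeat this $\lfloor(1-\eta/2)\log n/\log(4/m)\rfloor$ times. The probability is at least $n^{-1+\eta/2}/2$, and the product is at least $n^{1-\eta}$ if $m$ is small enough.

(iv) Let $b=(1+\gs)/2>1$. Chebyshev's inequality gives $\PP(A_t\ge b|\F_{t-1})\ge1-C_0/\underline m$, where $C_0$ now depends only on $\gs$. For large $\underline m$, a run of $\lceil k\log n/\log b\rceil$ such steps has probability at least $n^{-1/2}$. \qed

\subsubsection{Proof of Corollary \ref{co:glm}}

By (A) and Lemma \ref{le:basic}(d), w.h.p.\ $\sum_tY_t(x_t'\beta)^2\ge cn\|\beta\|^2$ for all $\beta$. Since the $x_t$ are bounded, $\sum_tY_t|x_t'\beta|\ge cn\|\beta\|$. Then \eqref{eq:ineq} gives $L(\beta,0)\le Cn-cn\|\beta\|$, while $L(0,0)=-n$. So w.h.p.\ $\beta^{(0)}$ exists and lies in a fixed compact set.

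For $t\ge3$, $A_{t-1}$ has mean $\gs$ and vanishes with probability at least $c$. Strict convexity of the exponential gives $\E\mu_t\ge(1+c)e^{x_t'\bs}$. The score equation for the intercept reads
\[
\sum_te^{x_t'\beta^{(0)}}=\sum_tY_t=\sum_t\E\mu_t+o_P(n).
\]
Hence $\|\beta^{(0)}-\bs\|\ge c$ w.h.p. In both cases of Theorem \ref{th:level}, this keeps $\widehat\gamma(\beta^{(0)})$ away from $\gs$.

Now assume (N). Let $\check\beta$ be the GLM estimator constrained by $\beta_p=0$. It is a function of $(Y_t)$ alone, and it is bounded w.h.p. The GLM score at $\check\beta$ is $Te_p$, where $T=\sum_tx_{t,p}(Y_t-e^{x_t'\check\beta})$. Integrating the Hessian between the two estimators gives $\beta^{(0)}-\check\beta=T\bar J^{-1}e_p$, with $\bar J$ positive definite and $\|\bar J\|\le Cn$. Thus $|\beta_p^{(0)}|\ge|T|/(Cn)$.

Given $(Y_t)$, the summands of $T$ are independent. W.h.p., at least $cn$ of their weights exceed $c$ in absolute value, namely those with $Y_t=0$. Put $Q(\xi)=\sup_u\PP(u\le\xi\le u+b)$ for a small fixed $b>0$. The Kolmogorov--Rogozin inequality \cite{R61} states that $Q(\sum\xi_t)\le C\{\sum(1-Q(\xi_t))\}^{-1/2}$ for independent $\xi_t$. Conditionally on $(Y_t)$, it gives $Q(T)\le C/\sqrt n$.

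Therefore $|T|\ge n^{0.4}$ and $|\beta_p^{(0)}|\ge cn^{-0.6}$ w.h.p. Proposition \ref{pr:M} gives $M_n\ge n^{0.9}$ w.h.p., so Theorem \ref{th:threshold}(b) applies. \qed

\subsection{Proof of Theorem \ref{th:glm}}

By Theorem \ref{th:level}, w.h.p., for all $\beta\in B$, the point $\delta=(\beta,\widehat\gamma(\beta))$ belongs to $\mathcal S_n$ and has $|\gamma|\le\eps_n$. Since $L(\delta)\ge L(\beta,0)$, \eqref{eq:zero} gives
\begin{equation}\label{eq:exc}
\sum_{t\in\mathcal E}\big(Y_t|W_t|+e^{W_t}\big)\le C\Delta_n .
\end{equation}
Recall that
\[
g=\sum_t(Y_t-e^{W_t})\dot W_t,\qquad J=\sum_t\big\{e^{W_t}\dot W_t\dot W_t'-(Y_t-e^{W_t})\ddot W_t\big\}.
\]
By Lemma \ref{le:zero}, the sums over $t\notin\mathcal E$ differ from their values at $\gamma=0$ by at most $C\Delta_n$. At $\gamma=0$, the sums over $\mathcal E$ are at most $C\Delta_n$. It remains to bound the sums over $\mathcal E$ at $\delta$.

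\medskip\noindent\textsf{Step 1: few factors exceed one.}
Put $r=\lceil\omega^4\rceil$. Chernoff's bound gives $\PP(A_t\ge u_n|\F_{t-1})\le\pi_t$. By \eqref{eq:un} and Lemma \ref{le:basic}(b), the probability that some $t\le n$ with $A_t\ge u_n$ is followed by $r$ nonzero counts is at most $e^{\omega^3}(1-c)^{\lfloor r/2\rfloor}\to0$. We exclude this event, and work on $G_n\cap\{A_0<u_n\}$.

Fix $t\le n$, and let $s$ be the first index in $(z(t),t)$ with $|a_s|>1$, if there is one. By \eqref{eq:step}, $Y_s\ge ce^{u_n}\log^2n$. On $G_n$ we also have $Y_s=\mu_sA_s/\gs\le Ce^{A_{s-1}}\log n$. Thus $A_{s-1}\ge u_n$, and so $t-s<r$. Hence at most $r$ indices in $(z(t),t)$ have $|a_s|>1$.

\medskip\noindent\textsf{Step 2: bounds on the summands.}
Let $P_t=\prod_{z(t)<s\le t-2}\max(1,|a_s|)$. Iterating \eqref{eq:rec} and using $|a_{t-1}|\le|W_t|+C$, we obtain
\[
\|\dot W_t\|\le C\ell P_t(1+|W_t|),\qquad\|\ddot W_t\|\le C\ell^3P_t^3(1+|W_t|).
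\]
So the $t$th summands of $g$ and $J$ have norm at most
\begin{equation}\label{eq:summand}
C\ell^3P_t^3\big\{Y_t(1+|W_t|)+e^{W_t}(1+|W_t|)^2\big\}.
\end{equation}
Each index $s$ appearing in $P_t$ has $Y_{s+1}\ge1$, so $|a_s|\le n^3$ by \eqref{eq:apriori}. Thus $P_t\le n^{3r}$.

If $|a_{t-1}|>n^3$, then \eqref{eq:apriori} forces $W_t<-3n^2$ and $Y_t=0$. In this case \eqref{eq:summand} is at most $1$.

If $|a_{t-1}|\le n^3$, we claim that each index $s$ appearing in $P_t$ has $|a_s|\le5\log n$. For $\gamma\ge0$, this follows from $W_{s+1}\le3\log n$. For $|\gamma|\le1/n$, it follows by induction from \eqref{eq:step} and $Y_s\le n^{1/4}$. For $\gamma<-1/n$, it follows from $n^3\ge|a_{s+1}|\ge cn^{-1}e^{|a_s|}$. Hence $P_t\le(5\log n)^r\le e^{C\omega^5}$. Since $W_t\le3\log n$, \eqref{eq:summand} is then at most
\[
e^{C\omega^5}\big(1+Y_t+Y_t|W_t|+e^{W_t}\big).
\]

By \eqref{eq:exc}, the sums over $\mathcal E$ are at most $e^{C\omega^5}\Delta_n$. This is $o_P(n)$, because $\omega^5=o(u_n)$. \qed

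\subsection{Proof of Theorem \ref{th:example}}

\subsubsection{Choice of the parameters}

Consider the model without covariates and with intercept $b$. By Lemma \ref{le:basic}(b), the law of $A_t$ converges geometrically in total variation to an invariant law. The convergence is uniform in the initial value and locally uniform in $b$. By Lemma \ref{le:basic}(a), $\E[Y_{t+2}|A_t]$ is bounded. So $\E Y_t$ converges, with the same uniformity, to a finite limit $\Psi(b)$.

For fixed $t$ and $A_0=0$, the probability of each value of $(Y_1,\dots,Y_t)$ is continuous in $b$, and the second moments are locally bounded. Hence $\E Y_t$ is continuous in $b$, and so is $\Psi$.

Put $m=e^{b-\gs}$. Then $\Psi(b)\ge m\to\infty$ as $b\to+\infty$. On the other hand, the event $\{A_{t-1}\le2\gs,\ Y_t\ge1\}$ has probability at least $(1-e^{-m})/2$, and it implies $A_t\ge\gs e^{-2\gs}/m$. Therefore
\[
\Psi(b)\ge\tfrac12(1-e^{-m})\,m\exp\big(\gs e^{-2\gs}/m\big)\longrightarrow\infty\qquad\text{as }b\to-\infty .
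\]

For $v>\Psi(0)$, let $(b_-,b_+)$ be the connected component of $\{\Psi<v\}$ containing $0$. It is bounded, its length tends to infinity with $v$, and $\Psi(b_-)=\Psi(b_+)=v$. Choose
\[
\bs_0=\frac{b_++b_-}2,\qquad\bs_1=\frac{b_+-b_-}2,\qquad\bs_2=0,
\]
and put $w=\Psi(\bs_0)<v$.

By Lemma \ref{le:basic}(d), the average counts in the three thirds of the sample tend in probability to $\Psi_{-1}=v$, $\Psi_0=w$ and $\Psi_1=v$. So $n^{-1}L(\cdot,0)$ converges in probability, together with its first two derivatives and uniformly on compact sets, to
\[
\mathcal L(\beta)=\frac13\sum_{j=-1}^1\Big\{\Psi_j\,(\beta_0+j\beta_1+j^2\beta_2)-e^{\beta_0+j\beta_1+j^2\beta_2}\Big\}.
\]
This function has a negative definite Hessian and is even in $\beta_1$. Its maximizer is $\bar\beta=(\log w,0,\log(v/w))'$, and $\beta^{(0)}\pto\bar\beta$ by concavity. By Theorem \ref{th:glm}, uniformly on compact subsets of $\{\beta_1\ne\bs_1\}$,
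\begin{equation}\label{eq:lim}
g/n=\nabla\mathcal L(\beta)+o_P(1),\qquad J/n=-\nabla^2\mathcal L(\beta)+o_P(1).
\end{equation}

\subsubsection{Proof of (a)}

All error terms below are uniform in the pilots, penalties and sets $S$ of the statement. These pilots have $\beta_1=o_P(1)$. With $\sigma=\frac23e^{\beta_0+\beta_2}$ and $\sigma_0=\frac13e^{\beta_0}$, \eqref{eq:lim} gives $e_1'g=o_P(n)$ and
\[
\frac Jn=\begin{pmatrix}\sigma+\sigma_0&0&\sigma\\0&\sigma&0\\\sigma&0&\sigma\end{pmatrix}+o_P(1).
\]
The displayed matrix has the eigenvector $e_1$, with eigenvalue $\sigma$. This eigenvalue is simple, because the characteristic polynomial of the remaining block takes the value $-\sigma^2$ at $\sigma$. By compactness, the spectral gap is bounded below.

Let $\Pi_S$ be the orthogonal projection onto the columns of $U$ indexed by $S$. It follows that $\Pi_Se_1=\chi e_1+o_P(1)$, with $\chi\in\{0,1\}$. Moreover,
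\[
\mathcal X_S'\mathcal X_S=\Pi_SJ,\qquad\mathcal X_S'\mathcal Y_S=\Pi_S(J\beta+g).
\]
Comparing the criterion at $\widehat\beta$ and at $0$ gives $\|\widehat\beta\|_1\le\|\mathcal Y\|^2/(2\lambda)\le C/\kappa$ w.h.p. If $\widehat\beta_1\ne0$, the optimality condition for this coordinate reads
\[
\lambda\,\mathrm{sign}(\widehat\beta_1)=e_1'\Pi_S(J\beta+g-J\widehat\beta)=-\chi\sigma n\widehat\beta_1+o_P(n).
\]
Multiplying by $\mathrm{sign}(\widehat\beta_1)$ gives $\kappa n\le o_P(n)$, which fails w.h.p. \qed

\subsubsection{Proof of (b)}

Let $B$ be the closed ball with center $\bar\beta$ and radius $\rho<\min(1,\bar\beta_2,\bs_1)$. The plain Lasso solution satisfies $\widehat\beta=\beta+J^{-1}(g-\lambda\zeta)$ for some $\zeta$ with $\|\zeta\|_\infty\le1$. By \eqref{eq:lim} and a Taylor expansion of $\nabla\mathcal L$,
\[
\|\widehat\beta-\bar\beta\|\le C(\rho^2+\kappa_0)+o_P(1),
\]
uniformly in $\beta\in B$ and $\lambda\le\kappa_0n$. Here $C$ does not depend on $\rho$ or $\kappa_0$.

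Take $\rho\le1/(4C)$ and $\kappa_0=\rho/(4C)$. Then, w.h.p., $\beta^{(0)}\in B$ and every update maps $B$ into itself. All iterates therefore lie in $B$. On this ball $\beta_2\ne0$, and case (ii) of Theorem \ref{th:level} is impossible because $\beta_1$ stays away from $\bs_1$. \qed

\section{Conclusion}

We have studied the two-stage procedure of \cite{G22} in first-order Poisson GLARMA models with $\gs>0$ and a fixed number of bounded covariates. Firstly, in the presence of a noise covariate, the accuracy required from the pilot slopes is $1/M_n$, up to arbitrarily small powers of $n$. No polynomial rate suffices for all parameter values. Secondly, the iterations can remain trapped near the GLM fit and select the wrong covariate, although the model is well specified.

These results are asymptotic and are driven by rare large counts. They are thus compatible with the good performance reported in \cite{G22} for $n\le1000$. Higher orders and negative values of $\gs$ are not treated here.

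\end{document}
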